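\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\tO}{\widetilde{O}}

\title{Maximum-Profit Routing with Multiple Vehicles per Site:
Removing the $\log T$ Factor for Fixed Integer Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximum-Profit Routing for Fixed Integer Horizons}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study maximum-profit routing in the plane when several of the $m$ vehicles
may share each of the $n$ sites, and supplies are either constant (MPRP-M) or
grow linearly in time (MPRP-MVS). For a constant horizon $T$, Armaselu stated
approximation ratios of about $44\log T$ and above, in time of order $n^{11}$.
For time windows with integer endpoints in $[0,T]$, and any fixed $T$ and
$\epsilon>0$, we give a randomized algorithm for both versions whose profit is
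at least $(1-1/\eu-\epsilon)R-C$ for every solution of reward $R$ and travel
cost $C$. No window or capacity is violated. If an optimal solution spends at
most a fixed fraction $\rho<1$ of its reward on travel, the approximation ratio
does not depend on $T$. It tends to $\eu/(\eu-1)\approx1.582$ as
$\rho,\epsilon\to0$, can be made smaller than $3.26$ for $\rho=1/2$, and is
$1+\epsilon$ for one vehicle. With no restriction on travel costs, every finite
ratio is NP-hard to achieve. The running time is $mn^4$ times a polynomial in
$\log(nm)$ and the bit length of the numbers, whose degree depends on $T$ and
$\epsilon$.
\end{abstract}

\section{Introduction}

A depot $D$ and $n$ \emph{sites} $S_1,\dots,S_n$ are given in the Euclidean
plane. Site $S_i$ offers a quantity $q_i$ of a divisible product and can be
visited only during its time window $[s_i,e_i]\subseteq[0,T]$. There are $m$
vehicles of capacity $Q$. Each of them starts at $D$ at time $0$, moves at unit
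speed, may wait, visits each site at most once, and eventually returns to $D$.
The \emph{reward} $R$ of a solution is the total quantity picked up, and its
\emph{cost} $C$ is the total distance driven. We want to maximize the
\emph{profit} $R-C$.

Armaselu \cite{A21} studied two versions in which a site can serve several
vehicles. In MPRP-M, the pickups at $S_i$ may total at most $q_i$. In MPRP-MVS
we have $s_i<e_i$, and for every $t\in[s_i,e_i]$ the pickups made at $S_i$ up to
time $t$ may total at most $q_i(t)=q_i\,(t-s_i)/(e_i-s_i)$.

As in \cite{A21}, the horizon $T$ is a constant. As in the papers
\cite{AD,A20} on which \cite{A21} builds, $T$ and all $s_i,e_i$ are integers.
Without this convention, any instance could be rescaled to have $T=1$.

\subsection{Related work}

Armaselu and Daescu \cite{AD} introduced the problem with one vehicle per site.
They stated a ratio of about $11\log T$, assuming among other things that
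$q_i\le Q$ and that distances are small compared with supplies. Variable
supplies were treated in \cite{A20}, and a randomized algorithm for restricted
inputs appears in \cite{A23}. The work closest to ours is \cite{A21}. It states
a ratio of about $44\log T$ in $O(n^{11})$ time for MPRP-M, and a ratio of
$44\log T\,(1+\epsilon)(1+\frac1{1+\sqrt m})^2$ in $O((n/\epsilon)^{11})$ time
for MPRP-MVS. Its analysis takes $\min_iq_i/T$ to be large. Our proofs do not
use these results.

With one vehicle, no capacity and no travel cost, the problem is orienteering
with time windows. In general metrics, Bansal et al.\ \cite{BBCM} obtained the
ratio $O(\log^2n)$, and $O(\log T)$ for integer data; see also Chekuri et
al.\ \cite{CKP}. Chekuri and Kumar \cite{CK} gave a constant ratio for a
constant number of windows. Recently, Zhao and Xiao \cite{ZX} obtained
$O(\sqrt{\log n/\log\log n})$ for arbitrary windows, and ruled out a constant
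ratio in general metrics unless $\mathrm P=\mathrm{NP}$.

For Euclidean orienteering without windows, Chen and Har-Peled \cite{CH} gave an
approximation scheme. Gottlieb et al.\ \cite{GKR} gave a faster one, whose time
in the plane has leading term $n^{O(1/\epsilon)}$. Sitters \cite{Sit} gave a
Euclidean scheme for a constant number of deadlines on the number of points
visited, which may exceed the deadlines by a factor $1+\epsilon$. Ren and
Salavatipour \cite{RS} gave a quasi-polynomial scheme for Deadline-TSP in
doubling metrics with quasi-polynomially bounded integer distances.

We borrow several ideas. Random dissections and patching are due to Arora
\cite{Aro}, and the excess of a path to Blum et al.\ \cite{Blum}. Gaining time
by straightening the subpath of largest excess comes from \cite{CH,GKR}, and
charging backward edges to the excess after a rotation comes from \cite{GKR}.
Badanidiyuru et al.\ \cite{BKL} used the fact that greedy solutions either are
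good or overlap the optimum. Random replacement against double counting was used
by Marx \cite{Marx}, and Lemma~\ref{l:select} is in the spirit of Monien's
representative families \cite{Mon}. We combine vehicles by the distorted greedy
rule of Harshaw et al.\ \cite{HFWK}. A trade-off of the form $R-C-C\ln(R/C)$ was
obtained for submodular functions by Jin et al.\ \cite{Jin}.

\subsection{Our contributions}

Let all input numbers be rationals whose numerators and denominators have at
most $b$ bits, and put $\Lambda=b+\log_2(nm)+2$. We use a real RAM with square
roots and uniform random numbers. The notation $\tO$ hides a factor $\Lambda^f$,
where $f$ depends only on $T$, $\epsilon$ and the auxiliary constants
$K,k,\gamma$ below. The constant in $O(\Lambda)$ may depend on these as well.

For fixed $T$ and $\epsilon$, we solve both versions in $\tO(mn^4)$ time. The
output is always feasible. With probability at least $0.99$, its profit $\Pi$
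satisfies
\begin{equation}\label{e:main}
\Pi\ \ge\ \Bigl(1-\bigl(1-\tfrac xm\bigr)^m-\epsilon\Bigr)R-xC
\end{equation}
for every $x\in[0,1]$ and every feasible solution of reward $R$ and cost $C$.
This bound needs no assumption on supplies, capacity or distances.

Suppose that some optimal solution has $C\le\rho R$, for a fixed $\rho<1$. Then
\eqref{e:main} gives the ratio $1+\epsilon$ for $m=1$, and
$\alpha(\rho)+\epsilon$ for every $m$, where
\[
\alpha(\rho)=\frac{1-\rho}{1-1/\eu-\rho}\quad(\rho\le1/\eu),\qquad
\alpha(\rho)=\frac{1-\rho}{1-\rho+\rho\ln\rho}\quad(\rho\ge1/\eu).
\]
For example, $\alpha(0)=\eu/(\eu-1)$, $\alpha(0.1)<1.70$, $\alpha(0.5)<3.26$ and
$\alpha(0.95)<40$. In MPRP-M one can take $\rho=4T/\min\{Q,\min_iq_i\}$. So, in
the regime of large supplies considered in \cite{AD,A21}, the ratio $44\log T$
is replaced by one that tends to $\eu/(\eu-1)$. We also show that some
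restriction on travel costs is necessary.

The running time is polynomial for all fixed $T$ and $\epsilon$, and it is
$mn^{4+o(1)}$ when $\Lambda=n^{o(1)}$. The exponent $f$ is very large, so the
result is a theoretical one.

Our main tool is an approximation scheme for one vehicle that keeps all time
windows exactly (Theorem~\ref{t:one}). The power of $n$ in its running time
depends on neither $T$ nor $\epsilon$. Section~\ref{s:m} develops this scheme
and applies it to MPRP-M. Section~\ref{s:mvs} extends the result to MPRP-MVS,
and Section~\ref{s:end} lists some remaining questions.

\section{MPRP-M}\label{s:m}

We proceed in three steps. First we find a constant number of paths whose
endpoints are given. Then we find the endpoints, which yields a route for one
vehicle. Finally we add vehicles one at a time. All accuracy parameters
$\epsilon,\gamma$ are taken to be reciprocals of integers and at most $1/2$.

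\subsection{Paths with given endpoints}

The \emph{excess} $\ex(P)$ of a path is its length minus the distance between
its ends. We are given $k$ \emph{legs}, where $k$ is a constant. Leg $l$ has
endpoints $p_l,p'_l$ located at sites or at the depot, a budget $E_l\ge0$, and a
weight $w_l(i)\ge0$ for each site. A \emph{filling} $P=(P_1,\dots,P_k)$ consists
of one path per leg, going from $p_l$ through a list of sites to $p'_l$, such
that no site is listed twice in all. Its weight $w(P)$ is the sum of $w_l(i)$
over all $l$ and all sites $S_i$ listed on $P_l$. Endpoints are only positions
and carry no weight, but a site located at an endpoint can be listed at no cost.

Our aim is to compete with the best filling that has $\ex(P_l)\le E_l$ for all
$l$, up to factors $1\pm O(\gamma)$ in the weight and in each excess.

\paragraph{Preparation.}
There is a number $g=2^{-O(\Lambda)}$ such that every path on the input points
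has excess either $0$ or greater than $2g$. Indeed, the excess is a sum of
nonnegative terms $|pv|+|vv'|-|pv'|$. After clearing denominators, such a term
is an algebraic integer with at most $8$ conjugates, each of absolute value
$2^{O(b)}$. Hence it is $0$ or at least $2^{-O(b)}$. It follows that a budget
below $g$ can be raised to $g$. So we assume $g\le E_l\le2^{O(\Lambda)}$.

Represent the endpoints by $2k$ new points, called \emph{terminals}. Move each
site and terminal by at most $\gamma g/(2n+4)$, so that all pairwise distances
become at least $2^{-O(\Lambda)}$. This changes each excess by at most
$\gamma E_l$.

Let $u_l$ be the unit vector from $p_l$ to $p'_l$, and let
$\varphi_l(z)=|z|-\langle z,u_l\rangle$. This function is nonnegative,
subadditive and positively homogeneous. Its sum over the edges of $P_l$ is
$\ex(P_l)$. If $z_\parallel,z_\perp$ are the components of $z$ along and across
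$u_l$, then
\begin{equation}\label{e:perp}
z_\perp^2=\varphi_l(z)\,(|z|+z_\parallel)\le2|z|\,\varphi_l(z).
\end{equation}
Choose coordinate axes that make an angle of at least $\pi/(4k)$ with every
$u_l$. An edge $z$ of $P_l$ goes \emph{backward} in a coordinate if its sign
there is opposite to that of $u_l$. For such an edge,
$\varphi_l(z)\ge(1-\cos\frac\pi{4k})|z|\ge|z|/(8k^2)$. The excess $\ex_1$
measured in the $\ell_1$ norm is twice the total backward travel in the two
coordinates. Therefore
\begin{equation}\label{e:l1}
\ex_1(P_l)\le32k^2\ex(P_l).
\end{equation}

\paragraph{A random dissection.}
Level $0$ is a uniformly shifted square grid. Its side $a_0=2^{-O(\Lambda)}$ is
a power of two so small that each cell contains at most one point. Level $j+1$
is obtained from level $j$ by merging adjacent columns in pairs if $j$ is even,
and adjacent rows if $j$ is odd. One of the two possible pairings is chosen at
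random. Thus every level is a uniformly shifted grid of half-open cells. A cell
of level $j$ has shorter side $a_j=2^{\lfloor j/2\rfloor}a_0$ and longer side at
most $2a_j$. We stop at a level $h=O(\Lambda)$ where $a_h$ is at least $100$
times the diameter of the point set.

Put $\eta=\gamma/(400k(h+1))$. A point is \emph{padded} if, for every $j$, it
lies at distance at least $\eta a_j$ from the boundary of its level-$j$ cell. A
\emph{run} of a path in a cell is a maximal sequence of consecutive vertices
that lie in the cell.

\begin{lemma}\label{l:patch}
There is a constant $r=r(k,\gamma)\ge48$ with the following property. Let $P$ be
a filling with $\ex(P_l)\le E_l$ for all $l$. With probability at least $1/2$,
all points lie in one cell of level $h$, and there is a filling $P'$ of weight
at least $(1-\gamma)w(P)$ in which every path $P'_l$ has only padded vertices,
at most $r$ runs in each cell, and excess at most $(1+\gamma)E_l$.
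\end{lemma}

\begin{proof}
We treat each path separately. The \emph{rounded length} of a segment at level
$j$ is the $\ell_1$ distance between the centres of the level-$j$ cells of its
ends. It satisfies the triangle inequality and is additive along a segment. Let
$\Psi_j\ge0$ be the rounded length of the path minus that of the segment joining
its terminals. For a fixed path, $\Psi_0$ has expectation $\ex_1$. Given the
levels up to $j$, the expectation of $\Psi_{j+1}$ is $\Psi_j$: in the direction
being merged, each grid line survives with probability $1/2$ and the spacing
doubles.

For $j=0,\dots,h$, apply the following step as long as some level-$j$ cell $c$
has more than $r$ runs. There are $t\ge2r$ edges with exactly one end in $c$.
Subdivide each of them by two new vertices, one in $c$ and one in one of the
eight neighbouring cells, and delete the part between the two. In each of the
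nine cells, join the new vertices by a tree. This takes length $O(a_j\sqrt t)$,
with an absolute constant, since any $t$ points in a unit square have a spanning
tree of length $O(\sqrt t)$ \cite{Few}. Join the outer trees to the tree in $c$
by at most eight more edges.

The graph is now connected. Only new vertices, and an even number of them, have
a degree of the wrong parity. We correct this by doubling some edges of the
added tree. Take an Euler trail between the terminals and skip the new vertices.
Old vertices have kept their degrees. So the new path has the same vertices as
before, and it retains every edge other than the $t$ chosen ones.

Each deleted part had rounded length at least $a_j$, and the added edges have
rounded length at most $2\cdot8\cdot3a_j$ in all. Thus $\Psi_j$ falls by at
least $(t-48)a_j\ge ta_j/2$, and the process ends. The length grows by at most
$O(r^{-1/2})$ times the fall in $\Psi_j$.

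No cell $c'$ of level at most $j$ gains runs in this step. Such a cell lies
inside $c$ or is disjoint from it, so every removed edge with an end in $c'$ had
its other end outside $c'$. Each end of a new edge replaces an end of a removed
edge. Hence the number of edges with exactly one end in $c'$ does not grow.

The path obtained after level $j$ depends only on the levels up to $j$. The
expected falls therefore telescope, and by \eqref{e:l1} they sum to at most
$32k^2E_l$. For a suitable $r=O(k^6/\gamma^2)$, the expected added length is at
most $\gamma E_l/(100k)$. With probability at least $0.99$, no path $P_l$ grows
by more than $\gamma E_l$.

Finally, skip all unpadded sites. This increases neither lengths nor numbers of
runs. A point is unpadded with probability at most $4\eta(h+1)=\gamma/(100k)$.
So we lose weight more than $\gamma w(P)$ with probability at most $0.01$, and
some terminal is unpadded with probability at most $0.02$. Level $h$ separates
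the points with probability at most $0.02$. \qed
\end{proof}

If level $h$ separates the points, we return the empty filling. Otherwise the
cells form a binary tree, whose leaves are the empty cells and the cells of
level $0$. Let $n_c$ be the number of points in a cell $c$.

\paragraph{States.}
An excess can be far smaller than a cell, so we cannot afford detours through
evenly spaced portals. Instead, we record the ends of each run approximately,
with a precision that depends on the excess spent so far.

Fix a leg $l$, and write $\varphi=\varphi_l$ and $E=(1+\gamma)E_l$. Let
$\xi=c_0\gamma\eta/(rhk^2)$ for a small absolute constant $c_0$, and let $\zeta$
be the largest power of two not exceeding $\xi\eta/8$. The \emph{labels} are the
numbers $\mu_0(1+\xi)^t\le(1+\gamma)E$, where $t=0,1,\dots$ and
$\mu_0=\xi E/(n+2)$. There are $\tO(1)$ labels.

For a level $j$ and a label $\mu$, the \emph{$(j,\mu)$-boxes} are the half-open
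cells of a grid with a fixed origin. Their side along $u_l$ is $\zeta a_j$.
Their side across $u_l$ is the largest power of two not exceeding
$\zeta\sqrt{\mu a_j}$. These grids are nested as $j$ and $\mu$ increase.

A \emph{state} of a level-$j$ cell is either $\emptyset$, which has label $0$,
or a label $\mu$ with a list of between $1$ and $r$ runs. A run is recorded by
the $(j,\mu)$-boxes of its first and last vertices. The symbol $\ast$ replaces
the first box of the run starting at $p_l$, and the last box of the run ending
at $p'_l$. States are derived as follows.
\begin{itemize}
\item Let $B$ be the $(0,\mu_0)$-box of the point in a leaf. The leaf of a site
has the states $\emptyset$ and $(\mu_0;(B,B))$, and the second one \emph{visits}
the site. The leaves of $p_l$ and $p'_l$ have only the states
$(\mu_0;(\ast,B))$ and $(\mu_0;(B,\ast))$, respectively. All other leaves have
only $\emptyset$.
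\item At an inner cell of level $j$, two empty child states give $\emptyset$.
Otherwise, a \emph{transition} concatenates the runs of the two child states
into at most $r$ runs, using each exactly once. Each link goes from the last box
$B$ of a run of one child to the first box $B'$ of a run of the other child. Its
\emph{price} is $\sup\{\varphi(v'-v):v\in B,\ v'\in B'\}$, which is computed from
the corners. The symbol $\ast$ is never linked. Add up the two child labels, the
prices, and a \emph{penalty} $\xi a_j$ if at least two runs result. The new
label $\mu$ is the smallest label that is at least this sum; if there is none,
the transition is forbidden. The remaining boxes are replaced by the
$(j,\mu)$-boxes that contain them.
\end{itemize}
A \emph{derivation} at $c$ assigns states to the subtree of $c$ by these rules.
A derivation at the root is \emph{accepting} if the root state has one run.

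\begin{lemma}\label{l:states}
\textup{(a)} An accepting derivation yields a path from $p_l$ to $p'_l$ through
the visited sites, of excess at most $(1+\gamma)E$.

\textup{(b)} Consider a path from $p_l$ to $p'_l$ with padded vertices, at most
$r$ runs per cell, and excess at most $E$. Some accepting derivation visits
exactly its sites.

\textup{(c)} For each cell $c$ and point $i\in c$ we can list a set $N_l(c,i)$
of at most $\Delta=\tO(1)$ states that contains the state of $c$ in every
derivation whose runs pass through $i$.
\end{lemma}

\begin{proof}
(a) By induction, a derivation at $c$ yields actual runs whose ends lie in the
recorded boxes and whose edges have total $\varphi$-value at most the label.

(c) The cell has diameter less than $3a_j$, and all recorded boxes meet it. If
there are at least two runs, then $\mu\ge\xi a_j$. Both sides of a box are then
at least $\zeta\sqrt\xi\,a_j/2$, which leaves $\tO(1)$ states. If there is one
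run, the vectors from its first vertex to $i$ and from $i$ to its last vertex
have $\varphi$-value at most $\mu$. By \eqref{e:perp}, both ends lie within
$3a_j$ of $i$ along $u_l$ and within $\sqrt{6\mu a_j}$ across. This leaves
$O(\zeta^{-2})$ boxes for each label and each end.

(b) We first show that, for vectors $y\ne0$ and $d$ with
$|d_\parallel|\le|y|/4$,
\begin{equation}\label{e:perturb}
\varphi(y+d)\le8\varphi(y)+4d_\perp^2/|y|.
\end{equation}
If $y_\parallel\le|y|/2$, then $|y|\le2\varphi(y)$ and
$\varphi(d)\le2|d_\parallel|+|d_\perp|\le|y|+d_\perp^2/(2|y|)$, so subadditivity
suffices. Otherwise $(y+d)_\parallel\ge|y|/4$. The identity in \eqref{e:perp}
then gives $\varphi(y+d)\le4(y_\perp^2+d_\perp^2)/|y|$, and the inequality in
\eqref{e:perp} completes the proof of \eqref{e:perturb}.

Now follow the runs of the given path up the tree, ignoring for the moment the
upper limit on labels. Consider an edge $z$ linking two children of shorter side
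$a$, with labels $\mu',\mu''$. Padding gives $|z|\ge\eta a$. Moving the ends of
the edge within their boxes changes $z$ by a vector $d$ with
\[
|d_\parallel|\le2\zeta a\le\xi|z|/4,\qquad d_\perp^2\le2\zeta^2a(\mu'+\mu'').
\]
Using \eqref{e:perturb} with $y=\xi z$, we get
\[
\varphi(z+d)\le(1-\xi)\varphi(z)+\varphi(\xi z+d)
\le(1+7\xi)\varphi(z)+\xi(\mu'+\mu'').
\]
A transition has at most $2r$ links. So the new label is at most $1+4r\xi$ times
the sum of the child labels, the true $\varphi$-values of the links, and the
penalty. The root label is therefore at most
\begin{equation}\label{e:root}
(1+4r\xi)^h\,\bigl(E+\xi E+\text{total penalty}\bigr).
\end{equation}

Suppose that $t_j$ cells of level $j$ have at least two runs. Refine the rounded
path into a walk of the same rounded length whose steps join cells sharing a
side. This walk enters $t_j$ cells for a second time, so it has at least $t_j$
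more steps than a shortest walk. Hence $t_ja_j\le\Psi_j$.

If the rounded displacement of an edge in a coordinate is nonzero, then by
padding the true one has size at least $2\eta a_j$. The two have the same sign
and differ by at most $2a_j$. So rounding multiplies backward travel by at most
$2/\eta$, and \eqref{e:l1} gives $\Psi_j\le64k^2E/\eta$. The total penalty is
thus at most $64\xi hk^2E/\eta$. For small $c_0$, \eqref{e:root} is at most
$(1+\gamma)E$. Labels do not decrease towards the root, so none exceeds the
limit. \qed
\end{proof}

By (c), a cell has $\tO(n_c+1)$ derivable states for each leg, and its subtree
has $\tO((n_c+1)^2)$ transitions. Within this time, dynamic programming finds a
heaviest derivation of one leg whose top state lies in a given set.

\paragraph{Combining the legs.}
The \emph{value} of $k$ accepting derivations, one per leg, is obtained by
counting each visited site once, with its largest weight among the legs that
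visit it. A joint dynamic program would have about $n^k$ states per cell. We now
show that $\tO(1)$ states are enough.

\begin{lemma}\label{l:joint}
Suppose that every leg has an accepting derivation, and let $V$ be the largest
value. In $\tO(n^2)$ time we can find accepting derivations of value at least
$(1-3\gamma)V$.
\end{lemma}

\begin{proof}
Put $M=k^2/\gamma$ and $\theta=\gamma/(k(h+1)M)$. For each leg $l$ and cell $c$
we build increasing sets $\mathcal A^t_l(c)$ of states, for
$t=0,\dots,k/\gamma$. Initially, the root has its derivable one-run states and
all other cells have none.

A \emph{request} of round $t$ is a cell $c$ with a nonempty set of derivable
states of one of two forms:
\begin{itemize}
\item[(i)] a single state of $\mathcal A^t_l(c)$;
\item[(ii)] all states that, together with a given state of
$\mathcal A^t_l(\text{sibling of }c)$, have a transition to a given state of
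$\mathcal A^t_l(\text{parent of }c)$.
\end{itemize}
For each request, compute derivations $X_1,\dots,X_M$ at $c$ with top state in
the set. Here $X_d$ maximizes the $w_l$-weight of its \emph{fresh} sites, namely
those that it visits and $X_1,\dots,X_{d-1}$ do not. Let $Y$ be the set of all
sites they visit. For every cell $c'$ in the subtree of $c$, add to
$\mathcal A^{t+1}_l(c')$ the states of $X_1,\dots,X_M$ at $c'$, and every state
$\sigma$ with
\begin{equation}\label{e:heavy}
w_l(\{i\in Y\cap c':\sigma\in N_l(c',i)\})>\theta\,w_l(Y\cap c').
\end{equation}
At most $\Delta/\theta$ states satisfy \eqref{e:heavy}. If all sets have size at
most $A$ in one round, they have size at most
$A+(h+1)(A+A^2)(M+\Delta/\theta)$ in the next. The number of rounds is constant,
so all sizes are $\tO(1)$, and the total time is $\tO(n^2)$. Finally, run the
joint dynamic program on $k$-tuples of states from the last sets. We must show
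that these sets support a good solution.

Fix optimal derivations $\pi_1,\dots,\pi_k$. Assign each visited site to a leg
that gives it its largest weight, and let $Z_l$ be the set assigned to leg $l$.
Fix $l$. A cell is \emph{$t$-settled} if $\pi_l$ uses states of
$\mathcal A^t_l$ at this cell and at all its ancestors. A site is $t$-settled if
its leaf is. The settled weight of $Z_l$ is nondecreasing in $t$ and at most
$V$. Choose $t<k/\gamma$ such that it grows by at most $\gamma V/k$ from $t$ to
$t+1$.

The \emph{frontier} consists of the $t$-settled inner cells with no $t$-settled
child, and the cells that are not $t$-settled but have a $t$-settled sibling.
These cells are disjoint and contain exactly the leaves that are not
$t$-settled. At a frontier cell $c$, the states of $\pi_l$ define a request of
form (i) or (ii), respectively. The restriction of $\pi_l$ to $c$ is a candidate
for this request. Let $Y_c$ be the set $Y$ of the request.

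For any $d$, substituting $X_d$ at all frontier cells gives an accepting
derivation $\pi_l^d$, because no $t$-settled cell changes its state. It uses
only states of $\mathcal A^{t+1}_l$. Its $w_l$-weight is at most $V$, and hence
$\sum_cw_l(Y_c)\le MV$.

Consider a site of $Z_l\cap Y_c$ that is not $(t+1)$-settled. It lies in a cell
$c'\subseteq c$ whose state under $\pi_l$ fails \eqref{e:heavy}. By
Lemma~\ref{l:states}(c),
$w_l(Z_l\cap Y_c\cap c')\le\theta\,w_l(Y_c\cap c')$. Summing over $c$ and $c'$,
all such sites weigh at most $\theta(h+1)MV=\gamma V/k$. With the choice of $t$,
this gives
\[
\sum_cw_l(Z_l\cap Y_c)\le2\gamma V/k .
\]
At a frontier cell $c$, the fresh weight of every $X_d$ is at least
$w_l((Z_l\cap c)\setminus Y_c)$. Let $Z_l^d$ consist of the $t$-settled sites of
$Z_l$ and the fresh sites of the substituted derivations. Then
\[
w_l(Z_l)-2\gamma V/k\ \le\ w_l(Z^d_l)\ \le\ V .
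\]

Choose $d$ uniformly at random, independently for each leg. A given site is then
fresh for a given leg with probability at most $1/M$. Remove from each $Z^d_l$
the sites that are fresh for another leg. The sets become disjoint, and the
expected loss is at most $k^2V/M=\gamma V$. So some choice has value at least
$(1-3\gamma)V$. \qed
\end{proof}

Convert the derivations into paths, and keep each site on just one path where
its weight is largest. If some leg has no accepting derivation, return the empty
filling. After dividing $\gamma$ by an absolute constant,
Lemmas~\ref{l:patch}--\ref{l:joint} give the following.

\begin{lemma}\label{l:fill}
For constant $k$ and $\gamma$, a randomized algorithm running in $\tO(n^2)$ time
returns a filling with $\ex(P_l)\le(1+\gamma)E_l$ for all $l$. With probability
at least $1/2$, its weight is at least $1-\gamma$ times the largest weight of a
filling with $\ex(P_l)\le E_l$ for all $l$.
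\end{lemma}

\subsection{One vehicle}

Let $K$ be a constant. \emph{Slots} are closed intervals
$J_1,\dots,J_K\subseteq[0,T]$, possibly single points, with
$\max J_\tau\le\min J_{\tau+1}$. In a \emph{slotted route}, each visit is
assigned to a slot containing its time, and the slot indices do not decrease
along the route. Visiting $S_i$ in slot $\tau$ earns a given weight
$w(i,\tau)\ge0$. The slots are the only time constraints in this subsection.

Suppose that some slotted route has weight at least $W>0$ and length at most
$L$, where $W$ and $L$ are given. We may cap all weights at $W$. By skipping
sites, we may then assume that this route has weight in $[W,2W]$.

A \emph{pattern} consists of a number $k$ and, for $l=1,\dots,k$, a slot index
$\tau_l$, a budget $E_l$ and a length bound $L_l$, with
$\tau_1\le\dots\le\tau_k$. Put $\tau_0=0$ and $\kappa=1/(3k)$. A \emph{frame}
with $j\le k$ legs is a sequence $p_0=D,p_1,\dots,p_j$, where $p_1,\dots,p_j$
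are sites, not necessarily distinct. We require $|p_{l-1}p_l|\le L_l$ and
$t_l\le\max J_{\tau_l}$ for $1\le l\le j$, where
\[
t_0=0,\qquad
t_l=\max\{\min J_{\tau_l},\ t_{l-1}+|p_{l-1}p_l|+(1+\kappa)E_l\}.
\]
We call $t_j$ its \emph{finishing time}. Leg $l$ goes from $p_{l-1}$ to $p_l$.
It has weights $w_l=w(\cdot,\tau_l)$ if $\tau_{l-1}=\tau_l$, and $w_l=0$
otherwise.

A filling of a frame with $\ex(P_l)\le(1+\kappa)E_l$ gives a slotted route of
the same weight. Indeed, leg $l$ can be driven during $[t_{l-1},t_l]$, and this
interval lies in $J_{\tau_l}$ unless $w_l=0$. Sites of weight zero are skipped.

\begin{lemma}\label{l:frame}
We can list $\tO(1)$ patterns, each with $k\le2K+8K/\epsilon$, such that one of
them has a frame $p^*_0,\dots,p^*_k$ with the following properties. The frame
has a filling with $\ex(P_l)\le E_l$ and weight in $[(1-\epsilon/4)W,2W]$, and
\begin{equation}\label{e:length}
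\sum_{l=1}^k\bigl(L_l+(1+\kappa)E_l\bigr)+|p^*_kD|\le(1+\epsilon)L .
\end{equation}
\end{lemma}

\begin{proof}
Split the visits of each slot into consecutive blocks. A block ends as soon as
its weight exceeds $\epsilon W/(4K)$, or when the visits of the slot end. For
each slot that is used, put into the frame its first site, followed by the last
site of each of its blocks. Each block fills the leg ending at its last site,
and the leg entering the slot is empty. There are at most $K+8K/\epsilon$ blocks
and at most $K$ empty legs.

In each slot $\tau$, take a leg of largest excess $\delta_\tau$ and skip all
sites of its block except the last. This saves length $\delta_\tau$ in the slot,
and loses weight at most $\epsilon W/4$ in all. Let $E_l$ be the new excess of
leg $l$, rounded up to a power of $1+\kappa$ if it is positive. Since
$(1+\kappa)^2\le1+1/k$, the number $(1+\kappa)E_l$ exceeds the excess by at most
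$\delta_\tau/k$. Hence the sum of $|p^*_{l-1}p^*_l|+(1+\kappa)E_l$ over the legs
within a slot is at most the length of the original route between its first and
last visits in that slot. By induction over the slots, the frame reaches the
first and last site of each slot no later than the route did. So
$t_l\le\max J_{\tau_l}$ for all $l$.

Let $L_l$ be $|p^*_{l-1}p^*_l|$ rounded up to a multiple of $\epsilon L/k$. This
gives \eqref{e:length}. Each $E_l$ has $O(\Lambda)$ possible values, since
positive excesses lie between $g$ and $T$. All other parameters have a constant
number of possible values. \qed
\end{proof}

Trying all frames would cost a factor $n^k$. We build frames leg by leg instead,
and keep only one for each last site. The difficulty is that the frame we keep
may rely on sites that the unknown rest of the route also needs. These sites are
the set $F$ in the next lemma. The algorithm knows neither $F$ nor $P$ nor
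$\nu^*$.

\begin{lemma}\label{l:select}
Let $\Phi_1,\dots,\Phi_N$ be frames with $j\le k$ legs and a common pattern, and
let $1\le\lambda\le2$. In $\tO(Nn^2)$ time we can choose a random index $\nu$
with the following property. Let $P$ be a filling of $\Phi_{\nu^*}$ with
$\ex(P_l)\le\lambda E_l$. Let $F$ be a set of sites outside $P$, with
nonnegative weights, such that $w(P)+w(F)\le2W$. Then, with probability at least
a positive constant depending only on $k$ and $\gamma$, we have $\nu\le\nu^*$,
and there are a filling $P'$ of $\Phi_\nu$ and a set $F'\subseteq F$ disjoint
from it with
\[
\ex(P'_l)\le(\lambda+6\gamma)E_l,\qquad
w(P')+w(F')\ge w(P)+w(F)-5\gamma W .
\]
\end{lemma}

\begin{proof}
An \emph{item} is a pair $(l,i)$, of weight $w_l(i)\le W$. Each leg index $l$ is
either unmarked or carries two \emph{marks} $y_l,y'_l$, which are sites and may
coincide. Initially all are unmarked. Put $M=4k/\gamma$, and perform at most
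$k+8k/\gamma+1$ rounds of the following steps.
\begin{enumerate}
\item Guess at random a multiple $\omega\in[0,2W]$ of $\gamma W$. For each
marked leg, guess a multiple $c_l\in[0,3E_l]$ of $\gamma E_l$, and
\emph{reserve} the length $|y_ly'_l|+c_l$. Given a frame, replace each marked
leg by the two legs $p_{l-1}y_l$ and $y'_lp_l$, both with weights $w_l$. A
filling of the resulting legs is a \emph{completion} if, for each $l$, its one
or two paths and the reserved length, if any, total at most
$|p_{l-1}p_l|+(\lambda+6\gamma)E_l$.

\item For $d=1,\dots,M$, do the following. Temporarily give weight zero to the
items of $X_1,\dots,X_{d-1}$. For every frame, call Lemma~\ref{l:fill} on these
at most $2k$ legs, with every choice of budgets among the multiples of
$\gamma E_l$ in $[0,3E_l]$. Discard items of weight zero. Among the results that
are completions of weight at least $\omega-3\gamma W$, let $X_d$ be one with the
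smallest frame index $\nu_d$. Delete items from $X_d$ until its weight is at
most $3W$; it stays at least $\omega-3\gamma W$. If no result qualifies, let
$X_d$ be empty and $\nu_d=1$. Let $Y$ be the set of all items of
$X_1,\dots,X_M$.

\item With probability $1/2$, output $\nu_d$ for a uniformly random $d$ and
stop. Otherwise, draw an item $(l,i)$ of $Y$ with probability proportional to
its weight. If leg $l$ is unmarked, put both marks at $S_i$. If it is marked,
move a random one of its two marks to $S_i$.
\end{enumerate}
If there is no item to draw, or the rounds run out, output $1$. There are $O(N)$
calls of Lemma~\ref{l:fill}, which gives the time bound.

Call the marks \emph{correct} if, on every marked leg, they are sites of $P_l$
with $y_l$ not after $y'_l$. The part of $P_l$ from $y_l$ to $y'_l$, inclusive,
is then its \emph{core}. The parts before and after it are \emph{free}. On an
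unmarked leg, all of $P_l$ is one free part.

Consider a round that starts with correct marks. With constant probability,
$\omega$ is the weight of the free parts rounded down, and each $c_l$ is the
excess of the core rounded up. For each $d$, consider the call for
$\Phi_{\nu^*}$ whose budgets are the excesses of the free parts, rounded up.
These excesses total at most $2E_l$ on leg $l$. So the returned paths and the
reserved length exceed the length of $P_l$ by at most
$3\gamma E_l+\gamma(2+2\gamma)E_l\le6\gamma E_l$, and the call returns a
completion. With probability at least $2^{-M}$, all these $M$ calls meet the
weight guarantee of Lemma~\ref{l:fill}. Assume that all this happens.

\emph{Case 1: the items of the free parts that lie in $Y$ weigh more than
$\gamma W$.} Some free part contains such items of weight at least
$\gamma W/(2k)$. If its leg is unmarked, drawing any of them marks the leg
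correctly. Otherwise, order them by their position on the path, going away from
the core. The items from the weighted median onward weigh at least
$\gamma W/(4k)$. Moving the adjacent mark to any of them keeps the marks correct
and adds weight at least $\gamma W/(4k)$ to the core. Since $w(Y)\le3MW$, Step~3
makes such progress with constant probability. Progress can be made at most
$k+8k/\gamma$ times.

\emph{Case 2: these items weigh at most $\gamma W$.} For every $d$, the call
considered above returns weight at least
$(1-\gamma)(\omega-\gamma W)\ge\omega-3\gamma W$. Hence every $X_d$ is a
completion of at least this weight, and $\nu_d\le\nu^*$. Suppose that Step~3
outputs $\nu_d$. Insert the cores of $P$ into $X_d$, using the reserved lengths.
Delete from the cores and from $F$ all sites of $X_d$. This gives $P'$ and $F'$
with the required excesses. A site lies in at most $k$ of the $M$ completions,
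so the expected deleted weight is at most $2Wk/M=\gamma W/2$. With probability
at least $1/2$ it is at most $\gamma W$. Replacing the free parts by $X_d$ loses
at most $4\gamma W$.

Thus, with constant probability, each round either makes progress or ends with a
correct output. The number of rounds is constant and exceeds the possible number
of progress steps. \qed
\end{proof}

The algorithm for one vehicle tries every pattern of Lemma~\ref{l:frame}, with
$\gamma=\epsilon/(24k^2)$. It starts from the frame $(D)$. For $j=1,\dots,k$ and
each site $p$, it appends $p$ to each frame kept at stage $j-1$, and discards
the results that are not frames. It sorts the others by increasing finishing
time. If there are any, it keeps the one chosen by Lemma~\ref{l:select} with
$\lambda=1+6\gamma(j-1)$, which we call $\Phi_j(p)$. At the end, it applies
Lemma~\ref{l:fill} to every $\Phi_k(p)$ with budgets $(1+6\gamma k)E_l$. As
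$(1+\gamma)(1+6\gamma k)\le1+\kappa$, each result is a slotted route. There are
$\tO(n)$ selections among at most $n$ frames each, so the time is $\tO(n^4)$.

For the pattern and frame of Lemma~\ref{l:frame}, we claim that the following
holds at stage $j$ with constant probability.
\begin{itemize}
\item The frame $\Phi_j(p^*_j)$ exists and finishes no later than
$p^*_0,\dots,p^*_j$.
\item Extended by $p^*_{j+1},\dots,p^*_k$, it has a filling with
$\ex(P_l)\le(1+6\gamma j)E_l$ and weight in
$[(1-\epsilon/4-5\gamma j)W,\,2W]$.
\end{itemize}
For $j=0$ this is Lemma~\ref{l:frame}. If it holds for $j-1$, then
$\Phi_{j-1}(p^*_{j-1})$ extended by $p^*_j$ is one of the candidates. Apply
Lemma~\ref{l:select} to this candidate, with $F$ the sites on the legs after
$j$. The chosen frame finishes no later, because $\nu\le\nu^*$. If the new total
weight exceeds $2W$, skip sites until it lies in $[W,2W]$. This proves the
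claim.

So, with constant probability, the route obtained from $\Phi_k(p^*_k)$ has
weight at least $(1-\gamma)(1-\epsilon/4-5\gamma k)W\ge(1-\epsilon)W$. Its
length is bounded by \eqref{e:length}. Both bounds can be checked, so a constant
number of repetitions yields our main tool.

\begin{theorem}\label{t:one}
Fix the number $K$ of slots and $\epsilon>0$. Given $W>0$ and $L\ge0$ such that
some slotted route in the plane has weight at least $W$ and length at most $L$,
a randomized algorithm finds, in $\tO(n^4)$ time and with probability at least
$1/2$, a slotted route of weight at least $(1-\epsilon)W$ and length at most
$(1+\epsilon)L$.
\end{theorem}

\subsection{The fleet}

In a \emph{slotted instance}, each site $S_i$ has a set of allowed slots, and a
bound $q_{i,\tau}\ge0$ for each of them, nondecreasing in $\tau$. Positive
bounds are at least $2^{-O(\Lambda)}$. The $m$ vehicles have capacity $Q$ and
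follow slotted routes that use allowed slots only. For each allowed $\tau$, the
pickups at $S_i$ in the slots up to $\tau$ may total at most $q_{i,\tau}$.

\begin{lemma}\label{l:fleet}
For a slotted instance with a constant number of slots, we can compute a
feasible solution in $\tO(mn^4)$ time. With probability at least $0.99$, its
profit satisfies \eqref{e:main}, with $7\epsilon$ in place of $\epsilon$, for
all $x\in[0,1]$ and all feasible solutions of the instance.
\end{lemma}

\begin{proof}
Let $R_0$ be the smallest of $2^{-2b}$, $Q$ and the positive $q_{i,\tau}$. For
each multiple $x\in[0,1]$ of $\epsilon$ we build a solution, and we return the
best one.

In step $t=1,\dots,m$ we route vehicle $t$. Let $Z_{i,\tau}$ be the quantity
already taken from $S_i$ in the slots up to $\tau$. For allowed $\tau$, put
\[
w(i,\tau)=\min\{q_{i,\tau'}-Z_{i,\tau'}:\ \tau'\ge\tau\text{ allowed}\},
\]
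and put $w(i,\tau)=0$ otherwise. After skipping visits of weight zero, a slotted
route of weight $w$ can be added to the solution with \emph{load} $\min\{Q,w\}$.

Apply Theorem~\ref{t:one} for every power $W$ of $1+\epsilon$ in
$[\epsilon R_0/(2m),Q]$, and every $L$ that is $0$ or a power of $1+\epsilon$ in
$[2^{-2b},4T]$. The length of any route is $0$ or lies in $[2^{-2b},2T]$. Repeat
each call $O(\Lambda)$ times, so that with probability at least $0.99$ every
call whose hypothesis holds is successful. Among the routes found and the empty
route, choose one with the largest \emph{score}
\[
\beta_t\cdot\text{load}-\text{length},\qquad
\beta_t=(1-x/m)^{m-t},\quad\beta_m=1.
\]

The run with $x=0$ has nonnegative profit. So we need only compare with
solutions that have $R>C$. If $C>0$, then $R\ge R_0$. If $C=0$, we may replace
the solution by a best one of cost $0$, and again $R\ge R_0$.

Let vehicle $v$ of this solution drive the distance $C_v$ and pick up $z_{v,i}$
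from $S_i$ in slot $\tau_{v,i}$. Let $G_t$ be our reward after step $t$. At step
$t$, put $H_v=\sum_i\min\{z_{v,i},w(i,\tau_{v,i})\}\le Q$. We claim that
\begin{equation}\label{e:resid}
R-G_{t-1}\ \le\ \sum_vH_v\ \le\ R .
\end{equation}
The upper bound is clear. For the lower bound, fix a site $S_i$ from which we
have taken $Z_i$ in total. If $w(i,\tau_{v,i})<z_{v,i}$ for some $v$, take such
a $v$ with the latest slot $\tau$. Pickups in later slots are counted in full.
Vehicle $v$ contributes $w(i,\tau)\ge q_{i,\tau}-Z_i$, while all the $z_{v',i}$
in slots up to $\tau$ total at most $q_{i,\tau}$. So at most $Z_i$ is lost at
$S_i$, and \eqref{e:resid} follows.

If $H_v\ge\epsilon R_0/m$, some call returns a route of load at least
$(1-2\epsilon)H_v$ and length at most $(1+3\epsilon)C_v$. Otherwise we compare
with the empty route. In both cases the best score is at least
$\beta_tH_v-C_v-2\epsilon H_v-3\epsilon C_v-\epsilon R/m$. Average over $v$, and
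use \eqref{e:resid} and the fact that the best score is nonnegative. This gives
\[
\text{score}\ \ge\ \frac xm\bigl(\beta_t(R-G_{t-1})-C-6\epsilon R\bigr).
\]
Let $U_t$ be $\beta_tG_t$ minus the length of our first $t$ routes. Since
$\beta_t-\beta_{t-1}=\frac xm\beta_t$,
\[
U_t-U_{t-1}=\text{score}+\frac xm\beta_tG_{t-1}
\ \ge\ \frac xm(\beta_tR-C-6\epsilon R).
\]
Summing over $t$, our profit $U_m$ is at least
$(1-(1-x/m)^m-6\epsilon)R-xC$. Rounding an arbitrary $x$ down to a multiple of
$\epsilon$ loses at most another $\epsilon R$. \qed
\end{proof}

An instance of MPRP-M is equivalent to a slotted instance with the $2T+1$ slots
$\{0\},[0,1],\{1\},\dots,[T-1,T],\{T\}$. A slot is allowed for $S_i$ if it lies
in $[s_i,e_i]$, and then $q_{i,\tau}=q_i$. A visit at an integer time is
assigned to a one-point slot, and any other visit to the unit interval that
contains it. So Lemma~\ref{l:fleet}, applied with $\epsilon/7$, gives
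\eqref{e:main}.

\subsection{The approximation ratio}

A multiplicative guarantee for the profit needs some hypothesis, here as well as
in \cite{A21}.

\begin{proposition}
It is NP-hard to decide whether an instance of MPRP-M has a solution of positive
profit, even if $m=1$ and all windows are $[0,1]$.
\end{proposition}

\begin{proof}
It is NP-complete to decide whether a finite set of points of $\mathbb Z^2$ has
a Hamiltonian cycle with edges of length $1$ \cite{IPS}. Take such a set of
$n+1\ge4$ points and scale it by $\delta=1/(n+1)$. Make one point the depot.
Give the others $q_i=\delta(1+\frac{n+1}{n^2})$, and let $Q=\sum_iq_i$. A route
through $j\ge1$ sites has length at least $(j+1)\delta$, so its profit is at
most $\delta(j\frac{n+1}{n^2}-1)$. This is negative for $j<n$. For $j=n$, a
cycle whose edges all have length $\delta$ is feasible and has profit
$\delta/n$. Every other route is longer by at least $(\sqrt2-1)\delta>\delta/n$.
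\qed
\end{proof}

Our hypothesis is that some optimal solution has $C\le\rho R$, for a fixed
$\rho<1$. It holds whenever the supplies and the capacity are large compared
with $T$.

\begin{lemma}\label{l:cost}
Let $q_*=\min\{Q,\min_iq_i\}>0$, and let $d_*\le T$ be the largest distance from
$D$ to a site that can be reached within its window. Some optimal solution of
MPRP-M has $C\le(4d_*/q_*)R$.
\end{lemma}

\begin{proof}
Take an optimal solution with the fewest visits. With its routes fixed, the best
pickups solve a linear program with one nonnegative variable per visit, and one
constraint per vehicle and per site. Choose an optimal vertex. All variables are
positive, since otherwise a visit could be skipped. So the number of visits is
at most the number of tight constraints. At most $R/q_*$ vehicles are full, and
at most $R/q_*$ sites are exhausted. By the triangle inequality, the cost is at
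most $2d_*$ per visit. \qed
\end{proof}

Now apply \eqref{e:main} to an optimal solution with $C\le\rho R$. Choose
$x=\min\{1,\ln(1/\rho)\}$ and put $y=1-\eu^{-x}\le x$. Since
$R\le(R-C)/(1-\rho)$,
\begin{equation}\label{e:ratio}
\Pi\ \ge\ x(R-C)-(x-y+\epsilon)R\ \ge\ \frac{y-x\rho-\epsilon}{1-\rho}\,(R-C).
\end{equation}
Here $(1-\rho)/(y-x\rho)=\alpha(\rho)$. For $m=1$, the same computation applies
with $x=y=1$. Decreasing $\epsilon$ by a factor that depends on $\rho$, we
arrive at the main result.

\begin{theorem}\label{t:m}
Fix $T$ and $\epsilon>0$. For MPRP-M with integer window endpoints in $[0,T]$, a
randomized algorithm computes a feasible solution in $\tO(mn^4)$ time. With
probability at least $0.99$, it satisfies \eqref{e:main} for all $x\in[0,1]$ and
all feasible solutions.

Fix also $\rho<1$. On instances where some optimal solution has $C\le\rho R$,
this gives the approximation ratio $\alpha(\rho)+\epsilon$, and $1+\epsilon$ if
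$m=1$. The hidden exponent then depends on $\rho$ too. These instances include
all those with $\min\{Q,\min_iq_i\}\ge4T/\rho$.
\end{theorem}

\section{MPRP-MVS}\label{s:mvs}

We reduce MPRP-MVS to a slotted instance with finer slots. Rounding visit times
down changes the supply only slightly, except just after a window opens. Pickups
made that early need a separate argument.

Put $\theta=\epsilon^2/(2T)$ and $\delta=\epsilon\theta/2$, and note that
$1/\delta$ is an integer. Use the $2T/\delta+1$ slots
$\{0\},[0,\delta],\{\delta\},\dots,\{T\}$. A slot $J_\tau$ is allowed for $S_i$
if it lies in $[s_i,e_i]$, and then $q_{i,\tau}=q_i(\min J_\tau)$.

\begin{lemma}\label{l:mvs}
Every solution of this slotted instance is feasible for MPRP-MVS. Conversely,
for every solution of MPRP-MVS with reward $R$ and cost $C$, the slotted
instance has a solution with reward in $[(1-3\epsilon)R,R]$ and cost at most
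$C$.
\end{lemma}

\begin{proof}
Consider the pickups of a slotted solution at $S_i$ up to time $t$, and let
$\tau$ be the latest of their slots. They total at most
$q_i(\min J_\tau)\le q_i(t)$. This proves the first statement.

For the converse, call a pickup at $S_i$ \emph{early} if it is made before time
$s_i+\theta$. If the early pickups of a vehicle form at most an $\epsilon$
fraction of its load, drop them. This loses at most $\epsilon R$ in all.

For any other vehicle, there is an integer $j<T$ such that its early pickups at
sites with $s_i=j$ form at least an $\epsilon/T$ fraction of its load. Keep only
these visits and delay them by $1/2$. They stay within their windows, because
$\theta\le1/2$ and $e_i\ge j+1$. Multiply their quantities by a common factor,
at most $T/\epsilon$, that restores the load of the vehicle. No route has become
longer.

The early pickups at $S_i$ originally totalled at most $q_i(s_i+\theta)$. So the
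delayed pickups there total at most
$\frac T\epsilon\,q_i(s_i+\theta)=\epsilon\,q_i(s_i+1/2)$, and none of them is
made before $s_i+1/2$. Hence the pickups at $S_i$ up to any time
$t\in[s_i,e_i]$ now total at most $(1+\epsilon)q_i(t)$, and none is early.

Assign each visit to a one-point slot if its time is a multiple of $\delta$, and
otherwise to the interval that contains it. This slot $J_\tau$ is allowed, and
$\min J_\tau-s_i\ge\theta-\delta\ge\theta/2$. Therefore
\[
q_i(\max J_\tau)\le(1+2\delta/\theta)\,q_{i,\tau}=(1+\epsilon)q_{i,\tau}.
\]
After dividing all pickups by $(1+\epsilon)^2$, the bound $q_{i,\tau}$ holds at
every slot with a pickup at $S_i$. By monotonicity it holds at every allowed
slot. The reward is at least $(1-\epsilon)R/(1+\epsilon)^2\ge(1-3\epsilon)R$.
\qed
\end{proof}

Lemmas~\ref{l:fleet} and~\ref{l:mvs} give \eqref{e:main} with $10\epsilon$ in
place of $\epsilon$, and the computation \eqref{e:ratio} is unchanged. Rescaling
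$\epsilon$ yields the same guarantee as for constant supplies.

\begin{theorem}\label{t:mvs}
Fix $T$ and $\epsilon>0$. For MPRP-MVS with integer window endpoints in $[0,T]$,
a randomized algorithm computes a feasible solution in $\tO(mn^4)$ time. With
probability at least $0.99$, it satisfies \eqref{e:main} for all $x\in[0,1]$ and
all feasible solutions.

Fix also $\rho<1$. On instances where some optimal solution has $C\le\rho R$,
this gives the approximation ratio $\alpha(\rho)+\epsilon$, and $1+\epsilon$ if
$m=1$. The hidden exponent then depends on $\rho$ too.
\end{theorem}

\section{Conclusions and Future Work}\label{s:end}

For integer windows, a fixed horizon, and optimal travel costs bounded away from
the reward, both MPRP-M and MPRP-MVS have approximation ratios that do not
depend on $T$. The ratios approach $\eu/(\eu-1)$ when travel is cheap, and a
single vehicle admits an approximation scheme.

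The horizon still enters the running time, through the exponent of $\Lambda$,
and we make no claim when $T$ is part of the input. It would be useful to lower
this exponent, or to remove the dependence on the bit length. We have not proved
a lower bound that matches $\alpha(\rho)$. A further question is whether
Lemma~\ref{l:select} can be derandomized without raising the power of $n$.

\end{document}
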